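\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lres}{L_{\rm res}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\BK}{\mathcal{B}_K}
\newcommand{\kb}{\bar\kappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\half}{\tfrac12}

\title{The Last-Iterate Residual of Serial and Asynchronous\\ Stochastic Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast stochastic coordinate descent, with uniform sampling and steplength $\gamma/\Lmax$, $0<\gamma\le1$, reduces the projected-gradient residual of a smooth convex function of $n$ variables. Under separable constraints, the expected squared residual of iterate $K\ge4n$ is $O(\kappa^{2\gamma/(2+\gamma)}n^2/K^2)$, where $\kappa=L/\Lmax$ is the ratio of the full and coordinate Lipschitz constants. High-dimensional examples show that the exponent of $\kappa$ is optimal for every $\gamma$. For the standard step it is $2/3$. Without constraints the optimal exponent is positive but at most $\gamma/2$, so bound constraints make the worst case polynomially worse. The upper bounds extend to the asynchronous method with consistent reads and delays $\tau\le\sqrt n\Lmax/(8\Lres)$ that are independent of the sampled indices. The exponents then grow by $O(\tau\Lres/(\sqrt n\Lmax))$.
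\end{abstract}

\noindent\textbf{Keywords:} Stochastic Coordinate Descent, Asynchronous Optimization, Lower Bounds

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{eq:prob}
\min_{x\in\Omega}\ f(x),\qquad \Omega=\Omega_1\times\dots\times\Omega_n,
\end{equation}
in which $f:\R^n\to\R$ is convex with Lipschitz gradient and the $\Omega_i$ are closed intervals. The choice $\Omega=\R^n$ gives the unconstrained case.

Liu, Wright, R\'e, Bittorf and Sridhar \cite{LWRBS} proved that asynchronous stochastic coordinate descent (\textsc{AsySCD}) reduces the expected objective error in \eqref{eq:prob} at rate $1/K$. Their main tool is a bound on the ratio of successive expected squared residuals. Without constraints it reads
\begin{equation}\label{eq:ratio}
\rho^{-1}\le\frac{\E\|\nabla f(x_{j+1})\|^2}{\E\|\nabla f(x_j)\|^2}\le\rho,
\qquad \rho=1+\frac{2e\Lres}{\sqrt n\,\Lmax}.
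\end{equation}
Their experiments also measure the residual, which, unlike the objective error, can be computed. Yet their theory says little about its size. Inequality \eqref{eq:ratio} lets it double every $O(\sqrt n)$ steps, and converting the objective bound gives only $O(1/K)$ for its square. For gradient descent with a short step, the residual is monotone and its square is $O(1/K^2)$.

This paper determines how far the residual guarantee can be improved. The rate $1/K^2$ does hold for the last iterate, but with a factor that is a power of $\kappa=L/\Lmax$. The power depends on the steplength $\gamma/\Lmax$. With separable constraints and no delay we find it exactly: it is $2\gamma/(2+\gamma)$. Without constraints it is positive and strictly smaller.

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:alg} recalls the algorithm. Sections~\ref{sec:unc} and~\ref{sec:con} state the results for the two cases. Section~\ref{sec:ext} shows that random stopping removes the factor, and Section~\ref{sec:concl} lists what remains open. All proofs are in the appendices.

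\subsection*{Notation and Assumption}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, $\PO$ is projection onto $\Omega$, and $a_+=\max\{a,0\}$. The letter $C$ denotes absolute constants.
\item We assume that \eqref{eq:prob} has a solution. The optimal value is $f^*$, and $R_0$ is the distance from $x_0$ to the solution set.
\item The \emph{residual} is $r(x):=\Lmax\big(x-\PO(x-\nabla f(x)/\Lmax)\big)$. It equals $\nabla f(x)$ if $\Omega=\R^n$. When $\Lmax=1$ it is the quantity monitored in \cite{LWRBS}.
\item All bounds are expressed as multiples of
\[
\BK:=\Big(\frac{n}{\gamma K}\Big)^2\Lmax\big(\Lmax R_0^2+f(x_0)-f^*\big).
\]
\end{itemize}

\subsection*{Lipschitz Constants}
Let $L$ be the Lipschitz constant of $\nabla f$ on $\R^n$. Let $\Lmax$ and $\Lres$ be the smallest numbers such that, for all $x$, $i$ and $t$,
\[
|\nabla_if(x+te_i)-\nabla_if(x)|\le\Lmax|t|,\qquad
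\|\nabla f(x+te_i)-\nabla f(x)\|\le\Lres|t|.
\]
Changing one coordinate at a time gives $L\le\sqrt n\Lres$. For convex $f$ it is standard that $\kappa:=L/\Lmax$ lies in $[1,n]$.

\section{Related Work}\label{sec:rel}

For \emph{serial stochastic coordinate descent}, the $1/K$ rate in objective value is due to Nesterov \cite{Nes12}. It was extended to composite problems in \cite{RT14,LX15} and sharpened to $o(1/K)$ by Lee and Wright \cite{LW19}. Summing the descent inequality over the second half of a run, as in \cite{NesGrad}, shows that \emph{some} iterate has expected squared residual $O(\BK)$. For the last iterate with steplength $\gamma/\Lmax$, the best bounds we know of come from $\|r(x)\|^2\le2L(f(x)-f^*)$. We know of no earlier lower bound that grows with $\kappa$ relative to $\BK$.

For \emph{asynchronous methods}, Liu and Wright \cite{LW15} allowed inconsistent reads. Mania et al.\ \cite{Mania} pointed out the independence assumptions implicit in these analyses. Cheung, Cole and Tao \cite{CCT1,CCT2} found the exact order of parallelism that permits linear speedup, in terms of a variant of $\Lres$. Their work shows that the gap between $n^{1/2}$ and $n^{1/4}$ in \cite{LWRBS} is not a real difference between the unconstrained and constrained cases. Their results concern objective values. We handle delays by adding weighted past steps to the objective, a device familiar from \cite{ARock,CCT1}.

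In \emph{last-iterate analysis of stochastic gradient methods}, Shamir and Zhang \cite{SZ13} introduced the use of earlier iterates as comparison points, which we borrow. For $\beta$-smooth losses with a common minimizer and stepsize $\eta$, Attia et al.\ \cite{Attia} bound the objective error after $T$ steps by $O(T^{-1+\beta\eta/2})$. See also \cite{DD26} for least squares. Our exponent $\gamma/2$ resembles theirs, but here the loss is a power of $\kappa$ and does not grow with the number of steps.

Our examples are smoothed maxima of affine functions. The smoothing is the Moreau envelope, in the form underlying the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}.

\section{Algorithm}\label{sec:alg}

Given $x_0\in\Omega$ and $\gamma\in(0,1]$, \textsc{AsySCD} draws independent uniform indices $i(j)\in\{1,\dots,n\}$ and sets
\begin{equation}\label{eq:alg}
x_{j+1}=\PO\Big(x_j-\frac{\gamma}{\Lmax}\,e_{i(j)}\nabla_{i(j)}f(x_{k(j)})\Big),
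\qquad (j-\tau)_+\le k(j)\le j.
\end{equation}
We take the read times $k(j)$ to be deterministic. By conditioning, this covers read times that are independent of all the indices. The serial method is the case $\tau=0$, and it is an admissible execution for every delay bound. Delays enter our results through
\[
\delta:=\frac{\tau\Lres}{\sqrt n\,\Lmax},\qquad \hat\gamma:=\gamma+4\delta .
\]
We require $\delta\le1/8$. Up to a constant, this is the condition for linear speedup in the unconstrained case of \cite{LWRBS}.

\section{Unconstrained Smooth Convex Case}\label{sec:unc}

The first result gives the rate $1/K^2$ for the last iterate. Proofs for this section are in Appendix~\ref{app:unc}.

\begin{theorem}\label{thm:uu}
Suppose that $\Omega=\R^n$, $\delta\le1/8$ and $K\ge4n$. Then
\[
\E\|\nabla f(x_K)\|^2\le C\kappa^{\hat\gamma/2}\,\BK .
\]
\end{theorem}

Some positive power of $\kappa$ is necessary, even without delays.

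\begin{theorem}\label{thm:ul}
Fix $\gamma\in(0,1]$. For all sufficiently large $\kb$ and all $n,K$ with $4n\le K\le n^2/\kb^3$, there is an unconstrained problem with $\Lmax=1$ and $L\le\kb$ on which the serial method satisfies
\[
\E\|\nabla f(x_K)\|^2\ge\kb^{\gamma/25000}\,\BK>0 .
\]
\end{theorem}

We have not tried to optimize the constant $25000$.

\section{Constrained Smooth Convex Case}\label{sec:con}

With separable constraints our bounds match. Proofs are in Appendix~\ref{app:con}.

\begin{theorem}\label{thm:cu}
Suppose that $\delta\le1/8$ and $K\ge4n$. Then
\[
\E\|r(x_K)\|^2\le C\kappa^{2\hat\gamma/(2+\hat\gamma)}\,\BK .
\]
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:cl}
Fix $\gamma\in(0,1]$ and $0<\alpha<2\gamma/(2+\gamma)$. For all sufficiently large $\kb$ and all $n,K$ with $4n\le K\le n^2/\kb^3$, there is a problem \eqref{eq:prob} with $\Lmax=1$ and $L\le\kb$ on which the serial method satisfies
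\[
\E\|r(x_K)\|^2\ge\kb^{\alpha}\,\BK>0 .
\]
\end{theorem}

Taking $K=4n$ and $\kb=(n/4)^{1/3}$ shows that the loss can be polynomial in the dimension. The four theorems combine as follows.

\begin{corollary}
For the serial method, let $\alpha_{\rm sep}(\gamma)$ be the infimum of those $\alpha\ge0$ for which $\E\|r(x_K)\|^2=O(\kappa^\alpha\BK)$ uniformly over all $n$, all problems \eqref{eq:prob} and all $K\ge4n$. Define $\alpha_{\rm unc}(\gamma)$ likewise for $\Omega=\R^n$. Then
\[
0<\alpha_{\rm unc}(\gamma)\le\frac\gamma2<\frac{2\gamma}{2+\gamma}=\alpha_{\rm sep}(\gamma).
\]
Delays with $\delta\le1/(8\log(e\kappa))$ change the upper bounds only by a constant factor.
\end{corollary}

The constrained exponent is $2/5$ for the choice $\gamma=1/2$ analyzed in \cite{LWRBS}, and $2/3$ for the choice $\gamma=1$ in their synthetic experiments.

The exponent has a simple origin. A step that meets the maximal curvature gains only the fraction $1-\gamma/2$ of the decrease predicted by the tangent plane. The shortfall leaves room for later gradients to be larger. If the residual norm is $a(w)$ when $w$ steps remain, convexity requires roughly
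\[
(1-\gamma/2)\int_0^w a^2\le a(w)\int_0^w a .
\]
Equality holds for $a(w)=w^{-\gamma/(2+\gamma)}$. Such growth can last from $w\approx n$ down to $w\approx n/\kappa$.

To attain this profile, an example must restore the partial derivative after each step at almost no cost in objective value. It must also keep the later, steeper tangent planes below the graph at earlier iterates. Bound constraints make both possible. A sum of many nonnegative variables, nearly all zero, acts as a ratchet: the method raises it quickly but can hardly lower it.

\section{Extension}\label{sec:ext}

Returning a uniformly random iterate from the last $n$ removes the dependence on $\kappa$.

\begin{proposition}\label{prop:avg}
If $\delta\le1/8$ and $K\ge4n$, then $\frac1n\sum_{j=K-n}^{K-1}\E\|r(x_j)\|^2\le C\BK$.
\end{proposition}

This also limits possible improvements of \eqref{eq:ratio}. If its right-hand inequality holds for all $j$ with some $\rho\ge1$, the proposition gives $\E\|\nabla f(x_K)\|^2\le C\rho^n\BK$. By Theorem~\ref{thm:ul}, no value $\rho=1+O(1/n)$ is valid for all convex problems, even when $\tau=0$.

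\section{Conclusion}\label{sec:concl}

The last iterate of stochastic coordinate descent has expected squared residual $O(1/K^2)$, multiplied by an unavoidable power of $L/\Lmax$. We found that power exactly for the serial method under separable constraints. We did not find it in the unconstrained case, and we do not know whether delays really increase it. Our examples are not quadratic and have very large constants, so they describe the worst case rather than typical runs.

\appendix

\section{Preliminary Results}\label{app:pre}

We scale $f$ so that $\Lmax=1$. The symbols of Section~\ref{app:win} are used only in the proofs of upper bounds.

\subsection{Progress over a window}\label{app:win}

Let $g_j=\nabla f(x_{k(j)})$, $d_j=\PO(x_j-\gamma g_j)-x_j$ and $\nu_j=-\gamma g_j-d_j$. These vectors are determined before $i(j)$ is drawn, and $x_{j+1}-x_j=(d_j)_{i(j)}e_{i(j)}$. Since the projection acts coordinatewise,
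\begin{equation}\label{eq:normal}
(\nu_j)_i(y-x_j)_i\le(\nu_j)_i(d_j)_i\quad\text{for all }y\in\Omega,
\qquad\text{and}\qquad(\nu_j)_i(d_j)_i\ge0 .
\end{equation}
Put $\sigma=n/\kappa\in[1,n]$ and $c=1-\hat\gamma/2\in[1/4,1)$. Define
\begin{gather*}
G_j=\E\|d_j\|^2,\quad \bar G_j=\frac1\tau\sum_{l=1}^\tau G_{j-l},\quad
p_j=\E\ip{\nu_j}{d_j},\quad \epsilon_j=\delta\bar G_j,\quad q_j=p_j+\epsilon_j,\\
F_j=\gamma n(\E f(x_j)-f^*),\qquad V_j=F_j+\frac{3\delta}{2\tau}\sum_{l=1}^\tau(\tau+1-l)G_{j-l}.
\end{gather*}
Here $G_j=0$ for $j<0$. If $\tau=0$, we set $\bar G_j=0$ and $V_j=F_j$.

\begin{lemma}
For every $j$ and every random point $y\in\Omega$,
\begin{gather}
V_j-V_{j+1}\ge q_j+cG_j,\qquad F_{j+1}-F_j\le q_j,\label{eq:desc}\\
\gamma n(\E f(y)-f^*)\ge V_j-n\E\ip{d_j+\nu_j}{y-x_j}-\sigma\epsilon_j.\label{eq:cvx}
\end{gather}
\end{lemma}

\begin{proof}
Let $k=k(j)\le u\le j$. By the Cauchy--Schwarz inequality,
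\begin{equation}\label{eq:stale}
\E\|\nabla f(x_u)-g_j\|^2\le\Lres^2\,\tau\sum_{l=1}^\tau G_{j-l}/n=\delta^2\bar G_j .
\end{equation}
Coordinate smoothness and \eqref{eq:stale} give
\[
F_j-F_{j+1}\ge-\gamma\E\ip{\nabla f(x_j)}{d_j}-\tfrac\gamma2G_j
\ge p_j+(1-\tfrac\gamma2)G_j-\tfrac\delta2(G_j+\bar G_j).
\]
Since $V_j-V_{j+1}=F_j-F_{j+1}+\frac{3\delta}2(\bar G_j-G_j)$, both parts of \eqref{eq:desc} follow.

Next let $\beta=f(x_j)-f(x_k)-\ip{g_j}{x_j-x_k}$. Convexity at $x_k$ gives $f(y)\ge f(x_j)+\ip{g_j}{y-x_j}-\beta$. Expanding $\beta$ one step at a time, we get
\[
n\E\beta\le\sum_{u=k}^{j-1}\big(\E\ip{\nabla f(x_u)-g_j}{d_u}+\half G_u\big)\le(\delta+\half)\tau\bar G_j .
\]
Also $V_j-F_j\le\frac32\delta\tau\bar G_j$. The two errors add up to at most $\tau\bar G_j=(\sqrt n/\Lres)\epsilon_j\le\sigma\epsilon_j$.
\end{proof}

Fix a horizon $T\ge K$. For $1\le w\le T$, let
\[
D_w=V_{T-w}-V_T,\qquad U_w=\sum_{v=1}^wD_v,\qquad A_w=\sum_{j=T-w}^{T-1}d_j .
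\]
Unmarked sums below run over $T-w\le j<T$. By \eqref{eq:desc}, $D_w$ is nonnegative and nondecreasing, so $U_w\le wD_w\le U_{2w}$ whenever these are defined. Moreover,
\begin{equation}\label{eq:sums}
\sum(q_j+cG_j)\le D_w,\qquad \E\|A_w\|^2\le wD_w/c .
\end{equation}
A given coordinate is drawn during $w$ steps with probability at most $\min\{w/n,1\}$. Hence \eqref{eq:normal} and \eqref{eq:cvx} with $y=x_T$ give
\begin{equation}\label{eq:back}
D_w\le\E\ip{d_j}{A_w}+\min\{w,n\}\,p_j+\sigma\epsilon_j,\qquad j=T-w .
\end{equation}
Summing over window lengths, we obtain
\begin{equation}\label{eq:backsum}
U_w\le\half\E\|A_w\|^2+\sum\big(\half G_j+np_j+\sigma\epsilon_j\big).
\end{equation}

\begin{lemma}\label{lem:long}
If $T\ge K\ge4n$, then $U_{2n}\le C\gamma^2n^2\BK$.
\end{lemma}

\begin{proof}
Let $y\in\Omega$ be determined before $i(j)$ is drawn. By \eqref{eq:normal}--\eqref{eq:cvx},
\begin{align}
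\tfrac{n^2}2\E\big(\|x_{j+1}-y\|^2-\|x_j-y\|^2\big)&=n\E\ip{d_j}{x_j-y}+\tfrac n2G_j\notag\\
&\le\gamma n(\E f(y)-f^*)-V_j+2n(V_j-V_{j+1}).\label{eq:evi}
\end{align}
Take for $y$ the solution nearest to $x_0$ and sum. Since $V_j$ is nonincreasing,
\begin{equation}\label{eq:rate}
(j+1)V_j\le2n^2(R_0^2+f(x_0)-f^*).
\end{equation}
Now take $y=x_{T-w}$ with $w\ge n$. We have $n(x_T-y)=A_w+M$, where $M$ is a sum of martingale differences and $\E\|M\|^2\le n\sum G_j\le4nD_w$. Summing \eqref{eq:evi} gives
\[
\half\E\|A_w+M\|^2\le wD_w-U_w+2nD_w .
\]
By \eqref{eq:sums}, $|\E\ip{A_w}M|\le4\sqrt{nw}\,D_w$. By \eqref{eq:backsum}, $U_w\le\half\E\|A_w\|^2+2nD_w$. Together these give $2U_w\le(w+8\sqrt{nw})D_w$, so
\[
U_{w-1}=U_w-D_w\le U_w\exp\big(-2/w+16\sqrt n\,w^{-3/2}\big).
\]
Multiply these bounds over $2n<w\le W:=T-\lfloor K/2\rfloor$. We get $U_{2n}\le C(n/W)^2U_W\le Cn^2V_{\lfloor K/2\rfloor}/W$. As $W\ge K/2$, \eqref{eq:rate} completes the proof.
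\end{proof}

\begin{lemma}\label{lem:last}
If $K\ge n$ and $T=K+\lceil\sigma/1000\rceil$, then $\gamma^2\E\|r(x_K)\|^2\le CD_{\lceil\sigma\rceil}/\sigma$.
\end{lemma}

\begin{proof}
Let $d,\nu$ be defined like $d_K,\nu_K$, with $\nabla f(x_K)$ in place of $g_K$. Put $\Gamma=\E(\ip\nu d+\half\|d\|^2)$ and $w=T-K$. Since $\gamma\le1$, a coordinatewise comparison gives $\gamma^2\E\|r(x_K)\|^2\le\E\|d\|^2\le2\Gamma$. It therefore suffices to show $D_w\ge w\Gamma/4$. Suppose not.

Let $K<j<T$. Such a $j$ exists only if $w\ge2$, and then $w\le\sigma/500$. We use the standard inequality $\|\nabla f(y)-\nabla f(x)\|^2\le2L(f(y)-f(x)-\ip{\nabla f(x)}{y-x})$. With \eqref{eq:normal}, \eqref{eq:desc} and \eqref{eq:sums}, it gives
\begin{align*}
\gamma^2\E\|\nabla f(x_j)-\nabla f(x_K)\|^2
&\le\tfrac2\sigma\big(F_j-F_K+n\E\ip{d+\nu}{x_j-x_K}\big)\\
&\le\tfrac2\sigma\big(D_w+\sqrt{8\Gamma wD_w}+w\Gamma\big)\le\Gamma/50 .
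\end{align*}
The resulting bound is trivial for $j=K$.

The vector $d_j$ maximizes $-\gamma\ip{g_j}h-\half\|h\|^2$ subject to $x_j+h\in\Omega$, and the expected maximum is $p_j+\half G_j$. A feasible $h$ is obtained from $d$ by zeroing the coordinates drawn in steps $K,\dots,j-1$. Using \eqref{eq:stale}, we find
\[
p_j+\half G_j\ge\big(1-\tfrac1{1000}\big)\Gamma-\tfrac15\Gamma-\delta\sqrt{2\Gamma\bar G_j}\ge\half\Gamma-\epsilon_j .
\]
By \eqref{eq:desc}, $V_j-V_{j+1}\ge\Gamma/4$ for $K\le j<T$. This is a contradiction.
\end{proof}

\subsection{Tools for the examples}

\begin{lemma}\label{lem:smooth}
Let $\mathsf M\succ0$ and $\|g\|_*^2=g^T\mathsf M^{-1}g$. For a finite family $\mathcal F$ of affine functions (\emph{planes}), let
\[
\Psi(z)=\min_{z'}\Big\{\max_{P\in\mathcal F}\big(P(z')+\half\|\nabla P\|_*^2\big)+\half(z-z')^T\mathsf M(z-z')\Big\}.
\]
Then $\Psi$ and $\half z^T\mathsf Mz-\Psi$ are convex. Fix $z$ and let $g=\nabla\Psi(z)$.
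\begin{enumerate}
\item[(a)] $\Psi(z)=\max_{P\in\mathcal F}\big(P(z)+\half\|g-\nabla P\|_*^2\big)$. The vector $g$ is a convex combination of the gradients of the maximizing planes, which we call \emph{active}.
\item[(b)] Call a plane $Q$ \emph{harmless} for $\mathcal F$ at $z$ if $Q(z)+\half\|g-\nabla Q\|_*^2\le\Psi(z)$. Adding harmless planes to $\mathcal F$ changes neither $\Psi(z)$ nor $\nabla\Psi(z)$. A sufficient condition for $Q$ to be harmless is
\begin{equation}\label{eq:harm}
Q(z)+\half\max_{P\in\mathcal F}\|\nabla P-\nabla Q\|_*^2\le\max_{P\in\mathcal F}P(z).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Psi$ is a Moreau envelope. This gives the convexity statements and shows that the minimizer is $z'=z-\mathsf M^{-1}g$. Substitution and the optimality condition give (a). A harmless plane leaves the minimand unchanged at $z'$ and cannot lower it elsewhere. Condition \eqref{eq:harm} suffices because $g$ lies in the convex hull of the $\nabla P$, and $\Psi\ge\max P$.
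\end{proof}

We run the serial method from $x_0=0$ in continuous time $s$. Each coordinate \emph{rings}, and is updated, at the points of its own unit-rate Poisson process. The state after the $K$th ring is $x_K$. Put $s_*=K/n\ge4$. The hypothesis of the lower bounds says that $n\ge s_*\kb^3$.

We need one fact about the number $j(\vartheta)$ of points of a unit-rate Poisson process in $[-1,\vartheta]$:
\begin{equation}\label{eq:pois}
j(\vartheta)\le4(\vartheta-80)_+\ \text{ for all }\vartheta,\quad\text{with probability at least }\tfrac34e^{-81}.
\end{equation}
Indeed, $[-1,80]$ is empty with probability $e^{-81}$. The subsequent count divided by the elapsed time is a reverse martingale with mean one, and the maximal inequality applies.

The next lemma postpones an example until a prescribed time $s_1\in[s_*-1,s_*]$. Given $\lambda\in(0,\half]$, define $h$ by $h(0)=0$ and $h'(t)=\min\{1,t_+/\lambda\}$. Take two blocks of $n_c$ unconstrained coordinates. Let $v$ and $v'$ be their sums divided by $\sqrt{288\gamma n_c}$, and put $\phi_0=v-v'$.

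\begin{lemma}\label{lem:driver}
Let $f=288\,h(s_*+2-v)+\tilde f(\phi_0,\tilde x)$, where $\tilde x$ collects the other coordinates, and suppose $\Lmax=1$. Assume that $\tilde f\ge0$ is smooth and convex, that $0\le\partial\tilde f/\partial\phi_0\le36$, and that $\tilde f(\phi_0,0)=0$ for $\phi_0\le s_1$. Then $0<\BK\le C/\gamma^2$. With probability at least $1-Cs_*/(n_c\lambda^2)$, the $K$th ring occurs within $\lambda$ of $s_*$, and for all $s\le s_*+\lambda$,
\[
\phi_0(s)\le s+\lambda,\qquad \phi_0(s)-s_1\ge\tfrac34(s-s_1)-\lambda\quad\text{if }s\ge s_1 .
\]
\end{lemma}

\begin{proof}
We have $f\ge0$, with equality when $v=s_*+2$, $v'=s_*+2-s_1$ and $\tilde x=0$. Spreading these sums evenly gives $R_0\le Cs_*$. Also $0<f(0)\le Cs_*$, which proves the claim about $\BK$.

The time of the $K$th ring has mean $s_*$ and variance $s_*/n$. By Doob's inequality, with the stated probability the ring count of each of the two blocks, divided by $n_c$, stays within $\lambda/4$ of $s$. A ring in the first block raises $v$ by $(1-\theta)/n_c$, and one in the second raises $v'$ by $\theta/n_c$, where $\theta=\frac1{288}\partial\tilde f/\partial\phi_0\in[0,\frac18]$. Thus $\phi_0\le v\le s+\lambda/4$, and $\tilde x$ and $\theta$ remain zero until time $s_1-\lambda/4$. For $s\ge s_1$ it follows that $\phi_0\ge s-\frac\lambda4-\frac14(s-s_1+\frac{3\lambda}4)$.
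\end{proof}

In both examples, every unused coordinate is unconstrained and contributes $\half x_i^2$ to $\tilde f$. This ensures $\Lmax\ge1$. If $f$ depends on a block of $n_c\ge L$ coordinates only through their sum, their coordinate Lipschitz constants are at most $L/n_c\le1$.

\section{Proofs for Unconstrained Case}\label{app:unc}

\begin{proof}[Proof of Theorem~\ref{thm:uu}]
Take $T$ as in Lemma~\ref{lem:last}. Here $\nu_j=0$. Fix $w$, and for $j\ge T-w$ let
\[
y_j=x_j-\frac1n\sum_{u=T-w}^{j-1}d_u .
\]
Then $y_{j+1}=z+(d_j)_{i(j)}e_{i(j)}$ with $z=y_j-d_j/n$. Coordinate smoothness, followed by convexity, gives
\[
\E f(y_{j+1})\le\E\big(f(z)+\ip{\nabla f(z)}{d_j/n}\big)+\frac{G_j}{2n}\le\E f(y_j)+\frac{G_j}{2n}.
\]
Hence $\gamma n(\E f(y_j)-f^*)\le V_{T-w}+\frac\gamma{2c}(V_{T-w}-V_j)$. Use \eqref{eq:cvx} with $y=y_j$. Since $c+\gamma/2\le1$,
\[
\E\Big\langle d_j,\sum_{u=T-w}^{j-1}d_u\Big\rangle\le\frac{V_{T-w}-V_j}c+\sigma\epsilon_j .
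\]
Summing over $j$ yields $\half\E\|A_w\|^2\le(wD_w-U_w)/c+\sum(\half G_j+\sigma\epsilon_j)$. With \eqref{eq:backsum} and \eqref{eq:sums}, this gives $(1+c)U_w\le(w+2\sigma)D_w$, that is,
\[
U_{w-1}\le\Big(1-\frac{1+c}{w+2\sigma}\Big)U_w .
\]
Therefore $\sigma D_{\lceil\sigma\rceil}\le U_{2\lceil\sigma\rceil}\le C\kappa^{-1-c}U_{2n}$. Lemmas~\ref{lem:long} and~\ref{lem:last} now give the bound $C\kappa^{1-c}\BK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ul}]
Let $J=\lfloor\kb^{1/4}\rfloor$, which we take to be large. Put $J'=\lfloor J-J^{0.9}\rfloor$, $b=\gamma/512$, $\varepsilon=(\log J)^{-3}$, and
\[
G(j)=(1-j/J)^{-b},\qquad N(j)=\lfloor(G(j)-1)/\varepsilon\rfloor,\qquad B=N(J')\le J^{0.01}.
\]
Let $j_k$ be the least $j$ with $N(j)\ge k$. Since $G'\le J^{-0.89}$ on $[0,J']$, the numbers $j_1,\dots,j_B$ are at least $\Delta:=J^{0.8}$ apart.

Block $0$ has $m=J^3$ coordinates and weight $a_0=1$. Blocks $1,\dots,B$ each have $m'=\lceil J^{3.5}\rceil$ coordinates and weight $a_k=\sqrt{\varepsilon m/m'}$. Consider vectors $z$ whose entries in block $k$ lie in $\{0,\gamma a_k\}$. Let $E_k(z)$ be $a_k^2$ times the number of nonzero entries in block $k$, and let $j=E_0(z)$. Call $z$ \emph{good} if $j\le J'$, if $E_k=0$ for $k>N(j)$, and if
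\begin{equation}\label{eq:good}
|E_k-\varepsilon(j-j_k)|\le\varepsilon\Delta/4,\qquad E_k\le\tfrac\gamma{64}(j-j_k+1)\qquad\text{for }1\le k\le N(j).
\end{equation}
Let $a(z)$ equal $a_k$ on each block $k\le N(j)$ and zero elsewhere. For good $z$, let $P_z$ be the plane with value $\|z\|^2/8-\ip{a(z)}z$ at $z$ and gradient $g_z=z/4-a(z)$. Let $\mathsf M$ be block diagonal with blocks $\half(I+\mathbf1\mathbf1^T)$. It has unit diagonal, $\mathsf M^{-1}\preceq2I$, and $\|\mathbf 1\|_*^2\le2$ on each block.

\emph{Interpolation.} We claim that for good $z,z'$,
\begin{equation}\label{eq:interp}
P_{z'}(z')-P_z(z')=\tfrac18\|z'-z\|^2-\ip{a(z')-a(z)}{z'}\ge\half\|g_{z'}-g_z\|_*^2 .
\end{equation}
The right side is at most $\frac3{32}\|z'-z\|^2+\frac32\|a(z')-a(z)\|_*^2$. If the second term is nonzero, it is at most $3Ba_1^2\le\gamma^2/64\le\|z'-z\|^2/64$. So it suffices to prove, with $j'=E_0(z')$, that
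\begin{equation}\label{eq:new}
\gamma\sum_{N(j)<k\le N(j')}E_k(z')\le\tfrac1{64}\|z'-z\|^2 .
\end{equation}
We use $\|z'-z\|^2\ge\gamma^2\sum_k|E_k(z')-E_k(z)|$. If the sum in \eqref{eq:new} has one term, block $0$ and the second part of \eqref{eq:good} suffice. If it has several, then $j'-j\ge\Delta$, and the first part of \eqref{eq:good} gives
\[
\|z'-z\|^2\ge\gamma^2(j'-j)(1+\varepsilon N(j)/2)\ge\gamma^2(j'-j)G(j)/2 .
\]
By the spacing of the $j_k$, the sum in \eqref{eq:new} is then at most
\[
2\varepsilon\sum_{N(j)<k\le N(j')}(j'-j_k)=2\varepsilon\sum_{i=j}^{j'-1}\big(N(i)-N(j)\big)\le4b(j'-j)G(j).
\]
The last step holds because $G$ is increasing with mean $G(j)/(1-b)$ on $[j,J]$. This proves \eqref{eq:new}.

\emph{The function.} Add a scalar variable $t$, with entry $1$ in $\mathsf M$. Let $\Phi(z,t)$ be the function of Lemma~\ref{lem:smooth} for the family consisting of $0$ and all planes $P_z+8t$. Then $\Phi\ge0$ and $0\le\partial_t\Phi\le8$. For good $z$ we have
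\[
\half\|g_z\|_*^2\le\tfrac3{32}\|z\|^2+4,\qquad P_z(0)=-\tfrac18\|z\|^2,\qquad P_z(z)\ge\tfrac3{32}\|z\|^2-j,
\]
the last by \eqref{eq:new}. Lemma~\ref{lem:smooth}(b) and \eqref{eq:interp} give three facts.
\begin{enumerate}
\item[(i)] $\Phi(0,t)=0$ for $t\le-5$.
\item[(ii)] $\nabla_z\Phi(z,t)=g_z$ if $z$ is good and $8t\ge j+36$.
\item[(iii)] $\nabla_z\Phi(0,t)$ vanishes outside block $0$, for all $t$.
\end{enumerate}
For (iii), note that $g_0^T\mathsf M^{-1}(g_z-g_0)\le0$. Hence $\|\theta g_0-g_z\|_*^2\le\|\theta g_0-g_0\|_*^2+\|g_z-g_0\|_*^2$ for $\theta\in[0,1]$. By \eqref{eq:interp}, all other planes are harmless for $\{0,P_0+8t\}$ at $(0,t)$.

Apply Lemma~\ref{lem:driver} with $\lambda=1/m$, $n_c=\lfloor n/4\rfloor$ and $s_1=s_*-(J-2J^{0.9})/m$. Apart from the unused coordinates, take
\[
\tilde f=\Phi(z,t)/m,\qquad z=\sqrt m\,\tilde x,\qquad t=m(\phi_0-s_1)-5 .
\]
Then $L\le m'+Cm/\gamma\le\kb$ and $\Lmax=1$.

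\emph{The run.} Measure time by $\vartheta=m(s-s_1)$, so that block $0$ rings at unit rate. With probability $1-o(1)$, the conclusions of Lemma~\ref{lem:driver} hold, and so do the following for $\vartheta\in[-1,J]$.
\begin{itemize}
\item No coordinate of blocks $0,\dots,B$ rings twice. The failure probability is $O(J^{3.6}J^{-4})$.
\item The ring count of block $0$ stays within $J^{0.6}$ of its mean. So does $a_k^2$ times the ring count of each block $k$. This follows from Doob's inequality.
\item Block $0$ has no gap longer than $3\log J$. No other block rings more than $2m'/m$ times between consecutive integer times. These follow from exponential tail bounds.
\end{itemize}
With probability at least $\half e^{-81}$, the event \eqref{eq:pois} for block $0$ holds as well. On this event, $z=0$ until $\vartheta=80$, by (i) and (iii). Afterwards $8t\ge6\vartheta-48\ge j+36$. By (ii) and induction over the rings, a ringing coordinate of a block $k\le N(j)$ moves from $0$ to $\gamma a_k$, and other coordinates of $z$ stay fixed. The second and third items give the two parts of \eqref{eq:good}, so $z$ remains good.

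At the $K$th ring, $J-3J^{0.9}\le j\le J'$, and at least half of each block is still zero. Hence $\|\nabla f(x_K)\|^2\ge\half(1+\varepsilon N(j))\ge J^{b/10}/4$. Since $b/40>\gamma/25000$ and $\BK\le C/\gamma^2$, the theorem follows.
\end{proof}

\section{Proofs for Constrained Case}\label{app:con}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:cu}]
Take $T$ as in Lemma~\ref{lem:last}. Let $\theta=c/(2-c)$ and
\[
Z_w=D_w-\frac{\theta}{2w}\E\|A_w\|^2 .
\]
By \eqref{eq:sums}, $D_w/2\le Z_w\le D_w$. Let $\lceil\sigma\rceil<w\le n$, $j=T-w$ and $\bar d=A_w/w$. Since $A_{w-1}=A_w-d_j$,
\[
\frac{\|A_{w-1}\|^2}{w-1}\ge2\ip{\bar d}{A_{w-1}}-(w-1)\|\bar d\|^2=\frac{\|A_w\|^2}w+\|\bar d\|^2-2\ip{\bar d}{d_j}.
\]
With \eqref{eq:desc} and \eqref{eq:back}, we obtain
\begin{align*}
Z_w-Z_{w-1}&\ge q_j+cG_j+\tfrac\theta2\E\|\bar d\|^2-\theta\E\ip{\bar d}{d_j},\\
\theta Z_w/w&\le\theta q_j+\theta\E\ip{\bar d}{d_j}-\tfrac{\theta^2}2\E\|\bar d\|^2 .
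\end{align*}
Because $\theta(1+\theta)/2=\theta^2/c$, subtraction gives
\[
(1-\theta/w)Z_w-Z_{w-1}\ge\E\|cd_j-\theta\bar d\|^2/c\ge0 .
\]
Thus $D_{\lceil\sigma\rceil}\le C\kappa^{-\theta}D_n\le C\kappa^{-\theta}U_{2n}/n$. Lemmas~\ref{lem:long} and~\ref{lem:last} give the bound $C\kappa^{1-\theta}\BK$, and $1-\theta=2\hat\gamma/(2+\hat\gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Nonexpansiveness of $\PO$, \eqref{eq:stale} and \eqref{eq:desc} give $\gamma^2\E\|r(x_j)\|^2\le2G_j+2\delta^2\bar G_j\le8(V_j-V_{j+1})$. Take $T=K$, sum, and use $D_n\le U_{2n}/n$ with Lemma~\ref{lem:long}.
\end{proof}

\subsection{An amplifier}

Fix $0<b<\gamma/(2+\gamma)$. Choose $\eta\in(0,\half)$ so small that $c_\eta:=1-\gamma/2+3\eta/\gamma$ satisfies $c_\eta(1-b)\le1-2b$. Implied constants in the rest of this appendix may depend on $\gamma$ and $b$.

We first construct a function $\Phi(z,t)$ of variables $z=(u,y_1,\dots,y_N)$ and a \emph{clock} $t$. A \emph{run} starts at $z=0$, $t=-30$. It is a finite sequence of moves, each of which either changes $t$ or \emph{selects} a variable $v$ of $z$ and increases it by $\gamma(-\partial_v\Phi)_+$. Let $j$ be the number of selections of $u$ so far. Given $M,J,\zeta,Z$, call a run \emph{regular} if the following hold.
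\begin{enumerate}
\item[(R1)] At all times $t\ge-30$, $j\le(1-1/M)J$ and $|t-j|\le\zeta J$. If $j\ge1$, then $t\ge\max\{30,j/4\}$.
\item[(R2)] After each selection of $u$, and for each $k$, none of $y_{k+1},\dots,y_N,u$ is selected until $y_k$ has been selected $Z$ times.
\end{enumerate}

\begin{lemma}\label{lem:amp}
For every $M\ge10$ there is $\zeta\in(0,1/M]$ with the following property. For all sufficiently large $J$, there are integers $N,Z$ and a convex $\Phi\ge0$ with $1$-Lipschitz gradient, such that $\Phi(0,-30)=0$ and $\partial_t\Phi\le8$ everywhere. In a regular run, whenever $t\ge30$,
\[
\partial_t\Phi=8-\eta(1-j/J)^{-2b},\qquad\text{and}\qquad\partial_u\Phi=-1\ \text{ if }j=0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the profile.} Let $J'=\lfloor(1-1/M)J\rfloor$ and
\[
a_j=(1-j/J)^{-b},\quad \pi_j=\eta a_j^2,\quad \xi_j=(1-\eta)\gamma a_j,\quad \mu_j=\half\gamma a_j\xi_j,\quad u_j=\gamma\sum_{i<j}a_i .
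\]
For $j\le J'$, the numbers $a_j$ and $\pi_j$ are $O_M(1)$, and their successive differences are $O_M(1/J)$. We also have $\mu_j-\half\xi_j^2\ge\eta\gamma^2/4$ and $u_j\le j/(1-b)\le3j/2$. We claim that
\begin{equation}\label{eq:profile}
\sum_{l=i}^{j-1}a_l(a_i-c_\eta a_l)\ge0\qquad\text{for }0\le i<j\le J .
\end{equation}
The terms change sign at most once, from positive to negative, so it suffices to take $j=J$. The sum is then a positive multiple of a right Riemann sum of $x^{-b}-c_\eta x^{-2b}$ on $(0,1]$. This function is nondecreasing because $c_\eta\ge\half$. Its integral is $\frac1{1-b}-\frac{c_\eta}{1-2b}\ge0$, which proves the claim.

\emph{Step 2: planes in $(u,t)$.} Define $W=-8t$ and $X_0=-u-\eta t$. For $j<J'$, define
\begin{align*}
X_j'&=X_j+\xi_j(u-u_j-\half\gamma a_j)-(\pi_{j+1}-\pi_j)(t-j),\\
X_{j+1}&=X_j'-(\xi_j+a_{j+1}-a_j)(u-u_{j+1}).
\end{align*}
Then $\nabla X_j=(-a_j,-\pi_j)$ and $\nabla X'_{j-1}=(\xi_{j-1}-a_{j-1},-\pi_j)$. These two planes agree on the line $u=u_j$. We claim that, for small $\zeta$ and large $J$, if $j\ge1$ and $(j,t)$ satisfies (R1), then
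\begin{equation}\label{eq:margin}
(X_j-Q)(u_j,t)\ge\half\max_{P\in\{X'_{j-1},X_j\}}\|\nabla P-\nabla Q\|^2+\frac{\eta\gamma^2}8
\quad\text{for }Q\in\{X_j',X_0,\dots,X_{j-1},W\}.
\end{equation}
Here $X'_j$ is omitted if $j=J'$. Call the first term on the right the penalty. It is always $O_M(1)$.

For $Q=X_j'$, the left side is at least $\mu_j-O_M(\zeta)$. The penalty is at most $\half\xi_j^2+O_M(1/J)$, so \eqref{eq:margin} holds.

For $Q=X_i$, summation by parts shows that the left side equals
\[
\sum_{l=i}^{j-1}\big[\mu_l-\gamma a_l(a_l-a_i)-(\pi_l-\pi_i)\big]-(\pi_j-\pi_i)(t-j+1).
\]
Each bracket is at least $\gamma a_l(a_i-c_\eta a_l)+3\eta/2$, and the last term is $(j-i)\,O_M(\zeta+1/J)$. By \eqref{eq:profile}, the total is at least $\eta(j-i)$. This suffices once $j-i$ exceeds a constant depending on $M$. For smaller $j-i$, the total is at least $\mu_{j-1}-O_M(\zeta+1/J)$, while the penalty is at most $\half\xi_{j-1}^2+O_M(1/J)$.

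For $Q=W$, the previous case and $j\le4t$ give $X_j\ge X_0\ge-6.5t$ at $(u_j,t)$. So the left side is at least $1.5t\ge45$. If $j\le J/2$, the penalty is at most $33$. Otherwise $t\ge J/8$, which is large. This proves \eqref{eq:margin}.

\emph{Step 3: the ratchets.} Let $q\ge3$ be an integer. We will let $q\to\infty$ with $J$ fixed, and $o(1)$ refers to this limit. Put $N=qJ'+1$. For $1\le j\le J'$ and $0\le i<q$, let
\[
\ell_{(j-1)q+i}=X'_{j-1}+\min\{1,i/(q-2)\}\,(X_j-X'_{j-1}).
\]
Let $Y$ be a large constant independent of $q$. Put $A_0=Y$ and $A_k=y_k/q$ for $k\ge1$. Let $\varepsilon=C_1/q^2$, where $C_1\ge1$ is a large constant independent of $q$, and let $\beta=\varepsilon/Y$. Note that $N\varepsilon=o(1)$. Define
\begin{align*}
T_k&=\ell_k+(A_k-Y)-\beta A_{k+1}-A_{k+2}&&(0\le k<qJ'),\\
P_j&=X_j+(A_{jq}-Y)&&(0\le j\le J').
\end{align*}
Let $\Psi$ be the function of Lemma~\ref{lem:smooth} for these planes and $W$, with $\mathsf M=I$. Set $\Phi=\Psi+8t$ and $Z=\lceil Yq^2/(\gamma\beta)\rceil$. Then $\Phi\ge0$ because $\Psi\ge W$. Also $\partial_t\Phi\le8$, because every plane decreases in $t$.

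The gradients of the planes are bounded independently of $q$ and $Y$. So are the values of their $(u,t)$-parts for $0\le u\le u_{J'}$ and $-30\le t\le2J$. Call a plane \emph{low} if its terms involving the $A_k$ and $Y$ add up to at most $2-Y$. We fix $Y$ so large that low planes satisfy \eqref{eq:harm} in all the uses below.

\emph{Step 4: before the first selection of $u$.} At $z=0$, all planes except $W$, $P_0$ and $T_0$ are low. For $g$ on the segment between $\nabla W$ and $\nabla P_0$,
\[
\|g-\nabla T_0\|^2-\|g-\nabla P_0\|^2\le\xi_0^2+O(1/J)+o(1),\qquad T_0-P_0\le-\mu_0+O(\zeta).
\]
So $T_0$ is harmless for $\{W,P_0\}$, and no $y_k$ moves. We have $P_0-W=(8-\eta)t$ and $\half\|\nabla P_0-\nabla W\|^2\le33$. Hence $\Psi=W$ at $t=-30$, and $\nabla\Psi=\nabla P_0$ for $t\ge30$. This proves the claims for $j=0$. By (R1), the first selection of $u$ takes it to $u_1$.

\emph{Step 5: between selections $j$ and $j+1$ of $u$.} Divide this period into phases $k=(j-1)q+1,\dots,jq$. The first phase starts with the period. Each later phase $k$ starts with the first selection of $y_k$ in the period. By (R2), the phases occur in order, and none of $y_{k+1},\dots,y_N,u$ is selected in a phase $k<jq$. We prove by induction over moves that in phase $k$:
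\begin{enumerate}
\item[(I1)] $u=u_j$, $\ |A_i-Y|\le4i\varepsilon$ for $i<k$, and $A_k\le Y+4k\varepsilon$.
\item[(I2)] $A_i=0$ for $i>k$, with one exception: if $k=jq$ and $A_k\ge Y-4k\varepsilon$, we require only $A_{k+1}\le1$.
\end{enumerate}

Let $\mathcal F=\{T_{k-2},T_{k-1},T^+\}$, where $T^+=T_k$ if $k<jq$ and $T^+=P_j$ if $k=jq$. In the first phase, omit $T_{k-2}$. Under (I1) and (I2), these planes exceed $X_j(u_j,t)$ by
\begin{equation}\label{eq:three}
A_{k-2}-Y-\beta A_{k-1}-A_k,\qquad A_{k-1}-Y-\beta A_k-A_{k+1},\qquad A_k-Y,
\end{equation}
respectively. At least one of the last two numbers is $o(1)$ in absolute value.

We check that all other planes are harmless for $\mathcal F$. The planes $T_i$ with $i\le k-3$ or $i>k$ are low, as are the $P_i$ with $iq>k$. The remaining ones are $W$, the $P_i$ with $i<j$, the plane $T_{k-2}$ in the first phase, and $T_k$ in the last phase, when they exist. Each has as its $(u,t)$-part a plane $Q$ listed in \eqref{eq:margin}, and its value is at most $Q+o(1)$. The $y$-components of all gradients have norm $O(1/q)$. So \eqref{eq:margin} gives \eqref{eq:harm} for large $q$.

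Thus $\nabla\Psi$ is a convex combination of gradients of active planes of $\mathcal F$. These gradients differ by $O(1/q)$. By Lemma~\ref{lem:smooth}(a) and the choice of $C_1$, an active plane is within $\varepsilon$ of the largest plane in $\mathcal F$. A selection raises an $A_i$ by at most $1/q^2\le\varepsilon$. Only the following selections can change $z$.
\begin{itemize}
\item \emph{Selection of $y_{k-1}$.} It moves only if $T_{k-2}\in\mathcal F$ is active. Then $A_k=o(1)$, so $A_{k+1}=0$. Comparing the first two numbers in \eqref{eq:three} gives $A_{k-1}\le A_{k-2}+\varepsilon$. So (I1) persists.
\item \emph{Selection of $y_k$.} It moves only if $T_{k-2}$ or $T_{k-1}$ is active. Comparison with $T^+$ gives $A_k\le Y+4(k-1)\varepsilon+\varepsilon$, so (I1) persists. While $A_k<Y-4k\varepsilon$, the plane $T^+$ lies more than $\varepsilon$ below $T_{k-1}$ and is inactive. Each selection then raises $A_k$ by at least $\gamma\beta/q^2$. Hence $A_k\ge Y-4k\varepsilon$ after $Z$ selections, as the next phase requires.
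\item \emph{Selection of $y_{k+1}$ when $k=jq$.} By (R2) and the previous item, $A_k\ge Y-4k\varepsilon$ already holds. The variable moves only if $T_{k-1}$ is active, which forces $A_{k+1}\le(8k+1)\varepsilon$. So (I2) persists.
\item \emph{Selection of $u$ when $k=jq$.} All three planes have $(u,t)$-part $X_j$, so $u$ moves exactly to $u_{j+1}$. Again $A_k\ge Y-4k\varepsilon$, so (I1) and (I2) hold for phase $k+1$.
\end{itemize}
This completes the induction. Every plane of $\mathcal F$ has slope $-\pi_j$ in $t$, so $\partial_t\Phi=8-\pi_j$.
\end{proof}

\subsection{A cascade of amplifiers}

We chain $H$ amplifiers, each $M$ times faster than the one before. Each amplifier steepens the slope of its own clock, and the steeper slope pays for starting the next. Clock steps are always clipped, so a clock's speed does not depend on its slope. Randomness inside one amplifier therefore does not disturb the timing of the later ones.

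\begin{proof}[Proof of Theorem~\ref{thm:cl}]
\emph{Parameters.} Choose $b$ with $\alpha<2b<2\gamma/(2+\gamma)$. Let $c_0=\half e^{-81}$ and $\Theta=\frac\eta{36}(M/8)^{2b}$. Fix an integer $M\ge10$ so large that
\begin{equation}\label{eq:M}
c_0\Theta>(20M)^{\alpha}\qquad\text{and}\qquad c_0\ge(20M)^{-1/2}.
\end{equation}
Take $\zeta$ from Lemma~\ref{lem:amp}. Then choose, in this order, a large $J$ (which fixes $N$, $Z$ and $\Phi$), a large integer $Q$, and a large integer $m_1\ge J^2$. None of them depends on $\kb$. For a number of levels $H$ to be chosen below, put
\[
m_i=m_1M^{i-1},\qquad \Pi_i=\Theta^{i-1},\qquad \lambda=\frac1{2\cdot20^Hm_H},\qquad \lambda_i=20^i\lambda .
\]
Define start times by $s_H=s_*-70/m_H$ and $s_{i+1}-s_i=(1-6/M)J/m_i$. Summing a geometric series gives
\begin{equation}\label{eq:horizon}
m_i(s_*+\lambda-s_i)\le(1-5/M)J .
\end{equation}

\emph{The problem.} Level $i$ has one block of coordinates for each variable of $z$. The block for $u$ has size $m_i$, and the block for $y_k$ has size $m_iQ^{N+1-k}$. These coordinates are constrained to be nonnegative. Let $z_i$ be the vector of block sums, multiplied by $\sqrt{m_i/\Pi_i}$.

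Level $i$ also has a clock block of $n_c=\lfloor n/(2H+4)\rfloor$ coordinates, each constrained to $[0,\omega_i]$, where $n_c\omega_i^2=\gamma\Pi_i$. Let $\phi_i$ be their sum divided by $n_c\omega_i$, and let $t_i=m_i\phi_i-30$.

Put $\chi(s)=1-e^{-s_+}$, $\phi_0^*=s_1$, and $\phi_i^*=\chi(s_{i+1}-s_i)$ for $1\le i<H$. We apply Lemma~\ref{lem:driver}. Apart from the unused coordinates, we take
\[
\tilde f=\sum_{i=1}^H\Big[\frac{\Pi_i}{m_i}\Phi(z_i,t_i)+36\,\Pi_i\,h\big(\phi_{i-1}-\phi_{i-1}^*-\tfrac14\phi_i\big)\Big].
\]
Write $h_i'\in[0,1]$ for the derivative of $h$ in the $i$th term, and set $h'_{H+1}=0$.

The $i$th amplifier term has a gradient with Lipschitz constant $O_M(m_i)$. For each term involving $h$, the constant is $O_M(1/\lambda)$. Every coordinate occurs in at most three terms. So there is a constant $C_M\ge1$ such that $L$, $1/\lambda$ and the number of amplifier coordinates are all at most $C_M(20M)^H$. Let $H$ be the largest integer with $C_M(20M)^H\le\kb$. For large $\kb$, all blocks fit with coordinates to spare, and $n_c\ge L$. Amplifier coordinates have coordinate Lipschitz constant at most $1$. Thus $\Lmax=1$ and $L\le\kb$.

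\emph{Events.} For level $i$, use the time $\vartheta=m_i(s-s_i)$. Let $j(\vartheta)$ count the rings of its $u$-block since $\vartheta=-1$. Let $\mathcal E_i$ be the event that, for $\vartheta\in[-1,J]$:
\begin{enumerate}
\item[(a)] $j(\vartheta)\le4(\vartheta-80)_+$;
\item[(b)] $|j(\vartheta)-\vartheta|\le\zeta J/2$;
\item[(c)] the rings of the amplifier blocks of level $i$ satisfy (R2);
\item[(d)] no coordinate of these blocks rings twice.
\end{enumerate}
Conditions (b), (c) and (d) fail with probabilities $O(1/(\zeta^2J))$, $O(JNZ/Q)$ and $O(Q^NJ^2/m_1)$, respectively. By \eqref{eq:pois} and the order in which the parameters were chosen, $\mathbb P(\mathcal E_i)\ge c_0$. The events $\mathcal E_i$ concern disjoint sets of coordinates and are independent.

We also require the conclusions of Lemma~\ref{lem:driver} and one more event. For each $i$, each $s'\in\{s_i-\lambda_i,s_i+\lambda_i\}$ and all $s\ge s'$, the fraction of clock block $i$ that rings in $(s',s]$ must be within $\lambda$ of $\chi(s-s')$. By the Dvoretzky--Kiefer--Wolfowitz inequality, this fails with probability at most $4He^{-2n_c\lambda^2}$.

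We have $n_c\lambda^2\ge s_*\kb/(CH)$ and $H\le\log\kb$. So these two requirements fail with probability $O(H/\kb)$. Since $c_0^H\ge\kb^{-1/2}$ by \eqref{eq:M}, all the events hold together with probability at least $c_0^H/2$. Assume from now on that they do, and consider times $s\le s_*+\lambda$.

\emph{The clocks keep time.} We prove by induction on $i$ that $(z_i,t_i)$ performs a regular run from $\vartheta=-1$ onward, and that
\begin{equation}\label{eq:clock}
|\phi_i(s)-\chi(s-s_i)|\le2\lambda_i .
\end{equation}
Use Lemma~\ref{lem:driver} if $i=1$. Otherwise use \eqref{eq:clock} for $i-1$, together with $\chi'\ge\frac34$ on $(0,\frac14]$. In either case,
\[
\phi_{i-1}<\phi_{i-1}^*\ \text{ for }s\le s_i-\lambda_i,\qquad
\phi_{i-1}-\phi_{i-1}^*\ge\tfrac34(s-s_i)-2\lambda_{i-1}\ \text{ for }s\ge s_i .
\]
The slope of the $i$th clock is
\begin{equation}\label{eq:slope}
\partial f/\partial\phi_i=\Pi_i\big(\partial_t\Phi-9h_i'+36\,\Theta h_{i+1}'\big).
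\end{equation}
Until time $s_i-\lambda_i$ we have $h_i'=0$. Since $\nabla\Phi(0,-30)=0$, all coordinates of level $i$ stay at zero until then. Hence $\phi_i(s)\le\chi(s-s_i+\lambda_i)+\lambda$, which gives the upper half of \eqref{eq:clock}. For $s\ge s_i+\lambda_i$, the argument of $h$ in the $i$th term is therefore at least
\[
\tfrac34(s-s_i)-2\lambda_{i-1}-\tfrac14(s-s_i+\lambda_i+\lambda)\ge3\lambda_{i-1}-\tfrac14\lambda\ge\lambda ,
\]
so $h_i'=1$.

We now show, by induction over the rings of clock block $i$ after time $s_i+\lambda_i$, that each such ring sends its coordinate to $\omega_i$. As long as this has been so, $\phi_i(s)\ge\chi(s-s_i-\lambda_i)-\lambda$, and \eqref{eq:clock} holds. Since $2\lambda_im_i\le1$ and $m_i\ge J^2$, it follows that
\begin{equation}\label{eq:t}
|t_i-(\vartheta_+-30)|\le2 .
\end{equation}
Now (a), (b), \eqref{eq:horizon} and \eqref{eq:t} give (R1), and (c) gives (R2). By (d), a ringing amplifier coordinate is at its bound $0$, so its projected step is exactly a selection. The run is thus regular so far.

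If $h'_{i+1}=0$, then \eqref{eq:slope} is at most $-\Pi_i$, because $\partial_t\Phi\le8$. If $h'_{i+1}>0$, then $\phi_i>\phi_i^*$, so $t_i\ge(1-6/M)J-31$ and $j\ge(1-8/M)J$. Lemma~\ref{lem:amp} then gives $\partial_t\Phi\le8-36\Theta$, and \eqref{eq:slope} is again at most $-\Pi_i$. The unprojected step of the next ringing clock coordinate is therefore at least $\gamma\Pi_i/(n_c\omega_i)=\omega_i$. This completes both inductions.

\emph{The residual.} At the $K$th ring, level $H$ has $69\le\vartheta\le71$. Then $j=0$ by (a), and $t_H\ge30$ by \eqref{eq:t}. By Lemma~\ref{lem:amp}, each of the $m_H$ coordinates of its $u$-block has partial derivative $-\sqrt{\Pi_H/m_H}$. These coordinates have no upper bound, so $\|r(x_K)\|^2\ge\Pi_H$. Hence
\[
\E\|r(x_K)\|^2\ge\frac{(c_0\Theta)^H}{2\Theta}.
\]
By the choice of $H$, we have $(20M)^H\ge\kb/(20MC_M)$. By the strict inequality in \eqref{eq:M}, the last display grows faster than $\kb^\alpha$. Since $0<\BK\le C/\gamma^2$, the theorem follows.
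\end{proof}

\end{document}
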